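# On Bock's Conjecture for Adam with Arbitrary Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can any choice of hyperparameters rescue Bock's conjecture, the missing step in the original analysis of the Adam optimizer? Akrout and Tweed refuted the conjecture and repaired it, for certain constant decay rates, at the price of a factor $\sqrt{\log T}$. We find the smallest possible factor, to within absolute constants, for every schedule of learning rates, decay rates and bias corrections, and for every duration $T$. For schedules that favour recent gradients the factor has a closed form, and it stays bounded only if Adam's denominator is within a constant factor of AdaGrad's. We also show that this factor appears in the regret itself.

## 1. Introduction

Kingma and Ba's analysis of Adam [1] relies on a claim that a certain sum $s_T$ is at most a constant times the 2-norm of the gradient sequence. Bock et al. [2] isolated this claim as a conjecture. Akrout and Tweed [3] disproved it, and showed that for a range of constant decay rates the inequality becomes true if the constant is replaced by a multiple of $\sqrt{\log T}$.

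But Adam's decay rates need not be constant. Time-varying rates are used both in theory [4], [5], [6] and in large-scale training [7], [8], and with the schedule that imitates AdaGrad [9] no logarithm is needed [4], [6]. So to see how far the repaired bound can be improved, we should allow all schedules, as in Algorithm 1.

> **Algorithm 1.** Adam with arbitrary schedules
>
> **Require:** $\eta>0$; positive sequences $\alpha_t,\ \beta_{1,t},\ \beta_{2,t},\ x_{1,t},\ x_{2,t},\ b_{1,t},\ b_{2,t}$; losses $f_t$; $\theta_0$; $m_0=v_0=0$.
>
> For $t=1,\dots,T$:
> 1. $g_t=\nabla f_t(\theta_{t-1})$
> 2. $m_t=\beta_{1,t}\,m_{t-1}+x_{1,t}\,g_t$ and $\widehat m_t=m_t/b_{1,t}$
> 3. $v_t=\beta_{2,t}\,v_{t-1}+x_{2,t}\,g_t^2$ and $\widehat v_t=v_t/b_{2,t}$
> 4. $\theta_t=\theta_{t-1}-\eta\,\alpha_t\,\widehat m_t/\sqrt{\widehat v_t}$

By *standard Adam* we mean the case $\alpha_t=1/\sqrt t$, $\beta_{i,t}=\beta_i\in(0,1)$, $x_{i,t}=1-\beta_i$ and $b_{i,t}=1-\beta_i^t$. The versions with decaying momentum in [1]–[3] are also special cases. Lines 2–4 treat each coordinate separately, so we take all variables to be scalars. Linear losses can produce any sequence $g_{1:T}=(g_1,\dots,g_T)$.

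Unrolling the recursions gives $\widehat m_t=M_t/U_t$ and $\widehat v_t=V_t/W_t$, where
$$M_t=\sum_{k\le t}u_kg_k,\qquad V_t=\sum_{k\le t}w_kg_k^2,$$
$$(u_t,\,U_t)=\frac{(x_{1,t},\,b_{1,t})}{\beta_{1,1}\cdots\beta_{1,t}},\qquad (w_t,\,W_t)=\frac{(x_{2,t},\,b_{2,t})}{\beta_{2,1}\cdots\beta_{2,t}}.$$
The sum in Bock's conjecture is then
$$s_T\triangleq\sum_{t=1}^T\alpha_t\frac{\widehat m_t^2}{\sqrt{\widehat v_t}}=\sum_{t=1}^Ta_t\frac{M_t^2}{\sqrt{V_t}},\qquad a_t\triangleq\frac{\alpha_t\sqrt{W_t}}{U_t^2}.\tag{1}$$
We read terms with $V_t=0$ as zero. This makes $s_T$ continuous in $g_{1:T}$, because $M_t^2\le V_t\sum_{k\le t}u_k^2/w_k$.

Our subject is the best factor in Bock's inequality,
$$B_T\triangleq\sup_{g_{1:T}\ne0}\frac{s_T}{\|g_{1:T}\|_2}.$$
The conjecture said that, for Kingma and Ba's schedule and $\gamma=\beta_1^2/\sqrt{\beta_2}<1$,
$$B_T\le\frac{2}{(1-\gamma)\sqrt{1-\beta_2}}.\tag{2}$$

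We will determine $B_T$ up to absolute constants with no assumptions on the schedules (Result 1), and in closed form when they favour recent gradients (Result 2). We write $X\asymp Y$ when $X/Y$ lies between two positive constants.

## 2. Counterexamples for every schedule

We construct two families of gradient sequences. The first is for *recency-weighted* schedules, meaning those that satisfy the following conditions.

- **(R1)** $\alpha_t=1/\sqrt t$, $W_t=w_1+\dots+w_t$, and $w_t$ is non-decreasing.
- **(R2)** $U_t=u_1+\dots+u_t$, and $u_t/w_t$ is non-decreasing.

In words, both moment estimates are weighted means, newer gradients count at least as much as older ones, and the first moment discounts the past at least as steeply as the second. Standard Adam is recency-weighted whenever $\beta_1\le\beta_2$.

Under (R1) we define the *memory length* $\ell_t\triangleq W_t/w_t\in[1,t]$, so that $\widehat v_t=(1-1/\ell_t)\,\widehat v_{t-1}+g_t^2/\ell_t$. We put
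$$c_1\triangleq1,\qquad c_t\triangleq\sqrt{\frac{t-\ell_t}{t(t-1)}}\quad(t\ge2),$$
$$H_T\triangleq\sum_{t=1}^Tc_t^2=1+\sum_{t=2}^T\frac{1-\ell_t/t}{t-1}.\tag{3}$$
So $H_T$ is a harmonic sum in which each term is scaled by the fraction of the past that has been forgotten.

We will use three facts about these quantities. First, $c_t^2\le1/t$. Second, $t-\ell_t$ is non-decreasing, because $\ell_{t+1}=1+W_t/w_{t+1}\le1+\ell_t$. Third, the mean weight $r_t\triangleq W_t/t$ satisfies $(t-1)(r_t-r_{t-1})=w_t-r_t$. With $r_0=0$, this gives
$$r_t-r_{t-1}=w_tc_t^2\ge0.\tag{4}$$

It follows from (4) that if $|g_t|=c_t$ for all $t$, then $V_t=r_t$, and so
$$t\,\widehat v_t=1\quad\text{for all }t.\tag{5}$$
These are the gradients that hold Adam's effective step size exactly constant. In the memoryless limit $\ell_t=1$, they become Akrout and Tweed's counterexample $g_t=1/\sqrt t$.

**Lemma 1.** *For every recency-weighted schedule, $B_T\ge\sqrt{H_T}/8$.*

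*Proof.* Take $g_t=c_t$. Then $\|g_{1:T}\|_2^2=H_T$, and $s_T=\sum_t\widehat m_t^2$ by (5).

Let $2\le n\le(T+1)/2$ and $t\in\{2n-2,\,2n-1\}$. For $n\le k\le t$ we have $k-\ell_k\ge n-\ell_n$ and $k(k-1)\le4n(n-1)$, so $c_k\ge c_n/2$. These times $k$ carry at least half of the weight $U_t$, because $u_k$ is non-decreasing. Hence $\widehat m_t\ge c_n/4$, and the two values of $t$ together contribute at least $c_n^2/8$ to $s_T$.

The terms $c_n^2$ with $(T+1)/2<n\le T$ add up to at most 1, and $\widehat m_1=1$. Therefore $s_T\ge1+(H_T-2)/8\ge H_T/8$. ∎

The second family works for all schedules. It consists of bursts of gradients separated by silences.

A *block* consists of times $1\le i\le n\le\tau\le T$ and a scale $\sigma>0$. We call $[i,n]$ its *burst* and $[n,\tau]$ its *tail*. Its *value* is
$$L\triangleq PQ,\qquad P\triangleq\sum_{k=i}^{n}\frac{u_k^2}{\sigma+w_k/\sigma},\qquad Q\triangleq\sum_{t=n}^{\tau}a_t.\tag{6}$$
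A *chain* is a list of blocks that follow one another in time and whose scales at least double: $\tau_j<i_{j+1}$ and $\sigma_{j+1}\ge2\sigma_j$. We define
$$A_T\triangleq\sup_{\text{chains}}\Big(\sum_jL_j^2\Big)^{1/2},\tag{7}$$
which depends only on the schedule.

**Lemma 2.** *For every schedule, $B_T\ge\sqrt3\,A_T$.*

*Proof.* Fix a chain. On the $j$th burst put
$$g_k=L_j\sqrt{\frac{\sigma_j}{P_j}}\;\frac{u_k}{\sigma_j+w_k/\sigma_j},$$
and put $g_k=0$ outside the bursts. Let $E_j=\sum g_k^2$ and $D_j=\sum w_kg_k^2$, with sums over the $j$th burst. By (6),
$$E_j+\frac{D_j}{\sigma_j^2}=L_j^2,\qquad\Big(\sum_{k=i_j}^{n_j}u_kg_k\Big)^2=\sigma_jP_jL_j^2.$$

Throughout the $j$th tail we have $M_t^2\ge\sigma_jP_jL_j^2$ and $V_t=D_1+\dots+D_j$. So
$$s_T\ge\sum_j\frac{L_j^3}{z_j},\qquad z_j\triangleq\frac{\sqrt{D_1+\dots+D_j}}{\sigma_j}.$$
Write $S=\sum_jL_j^2$ and $E=\sum_jE_j=\|g_{1:T}\|_2^2$. Because the scales at least double,
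$$\sum_jz_j^2\le\frac43\sum_j\frac{D_j}{\sigma_j^2}=\frac43(S-E).$$
Hölder's inequality gives $S^3\le\big(\sum_jL_j^3/z_j\big)^2\sum_jz_j^2$. Since $E(S-E)\le S^2/4$, we conclude that
$$\frac{s_T^2}{E}\ge\frac{3S^3}{4E(S-E)}\ge3S.\qquad∎$$

## 3. Matching the counterexamples

We now show that no gradient sequence can beat these examples by more than an absolute constant. We will make repeated use of the inequality behind the analysis of AdaGrad [9]:
$$\frac{y^2-z^2}{y}\le2(y-z)\qquad(0\le z\le y,\ y>0).\tag{8}$$
The next lemma is the reason that only increasing scales matter.

**Lemma 3.** *Let $L_j\ge0$ and $\sigma_j>0$ for $j=1,\dots,N$. Suppose $\sum_{j\in J}L_j^2\le S$ for every index set $J$ along which $\sigma_j$ strictly increases. For $0=y_0\le y_1\le\dots\le y_N$, put*
$$X=\sum_jL_j\frac{y_j-y_{j-1}}{\sigma_j},\qquad Y=\sum_j\frac{y_j^2-y_{j-1}^2}{\sigma_j^2}.$$
*Then $X\le\sqrt{SY}$.*

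*Proof.* We first show that $2X-Y\le S$, by induction on $N$.

(i) Suppose the $\sigma_j$ strictly increase, which includes the case $N=1$. Because $y_j^2-y_{j-1}^2\ge(y_j-y_{j-1})^2$, the $j$th term of $2X-Y$ is at most $L_j^2$. The total is therefore at most $S$.

(ii) Otherwise $\sigma_{j+1}\le\sigma_j$ for some $j$. The coefficient of $y_j^2$ in $2X-Y$ is then $\sigma_{j+1}^{-2}-\sigma_j^{-2}\ge0$, so $2X-Y$ is convex in $y_j$. We can therefore move $y_j$ to one end of $[y_{j-1},y_{j+1}]$ without decreasing $2X-Y$. Then term $j$ or term $j+1$ vanishes. What remains is the same expression for the list with that index deleted, and the induction hypothesis applies.

Multiplying every $y_j$ by $\zeta\ge0$, we get $2\zeta X-\zeta^2Y\le S$ for all $\zeta\ge0$. Hence $X^2\le SY$. ∎

**Result 1.** *For every schedule in Algorithm 1 and every $T\ge1$,*
$$\sqrt3\,A_T\le B_T\le128\,A_T.$$

*Proof.* The lower bound is Lemma 2. For the upper bound, replacing $g_t$ by $|g_t|$ cannot decrease $s_T$, so by continuity we may assume that every $g_t>0$.

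We cut time at the moments when $M_t$ doubles. Put $n_0=0$ and $n_1=1$, and let $n_{j+1}$ be the first $t\le T$ with $M_t\ge2M_{n_j}$. If $n_N$ is the last time so defined, put $n_{N+1}=T+1$. Since $M_{n_j}\ge2M_{n_{j-1}}$, where $M_0=0$, we have
$$M_t<2M_{n_j}\le4\,(M_{n_j}-M_{n_{j-1}})\qquad(n_j\le t<n_{j+1}).\tag{9}$$

For $j=1,\dots,N$, let block $j$ have burst $[n_{j-1}+1,\,n_j]$ and tail $[n_j,\,n_{j+1}-1]$. Let $E_j=\sum g_k^2$ and $D_j=\sum w_kg_k^2$ over its burst. Choose its scale $\sigma_j$ to be the integer power of $\sqrt2$ for which
$$E_j\le\frac{D_j}{\sigma_j^2}<2E_j.\tag{10}$$
By the Cauchy–Schwarz inequality and (10),
$$(M_{n_j}-M_{n_{j-1}})^2\le P_j\Big(\sigma_jE_j+\frac{D_j}{\sigma_j}\Big)\le\frac{2P_jD_j}{\sigma_j}.\tag{11}$$

Let $y_j=\sqrt{V_{n_j}}$, so that $y_0=0$ and $D_j=y_j^2-y_{j-1}^2$. The tails partition $\{1,\dots,T\}$, and $V_t\ge y_j^2$ on the $j$th tail. So by (1), (9), (11) and then (8),
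$$s_T\le32\sum_j\frac{L_jD_j}{\sigma_jy_j}\le64\sum_jL_j\frac{y_j-y_{j-1}}{\sigma_j}.\tag{12}$$

Now take any set $J$ along which $\sigma_j$ strictly increases, and deal its members alternately into two lists. Within either list, successive indices differ by at least 2, so the blocks do not overlap in time. Successive scales differ by a factor of at least $(\sqrt2)^2=2$. Each list is therefore a chain, and $\sum_{j\in J}L_j^2\le2A_T^2$.

We apply Lemma 3 to (12) with $S=2A_T^2$. By (10), $Y=\sum_jD_j/\sigma_j^2\le2\|g_{1:T}\|_2^2$. Hence $s_T\le128\,A_T\|g_{1:T}\|_2$. ∎

We have not optimized the constants in Result 1. For recency-weighted schedules we can find the best upper constant, using two more lemmas.

**Lemma 4.** *Suppose $U_t=u_1+\dots+u_t$, and let $\omega_t>0$ be any weights for which $u_t/\omega_t$ is non-decreasing. Then for every $n$,*
$$\sum_{t\le n}\omega_t\,\widehat m_t^2\le4\sum_{t\le n}\omega_t\,g_t^2.$$

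This is a form of the Hardy–Littlewood maximal inequality [10], and we include a proof in the Appendix.

**Lemma 5.** *Assume (R1). For any real $z_{1:T}$, put $Z_t=\sum_{k\le t}w_kz_k^2$. Then, omitting terms with $Z_t=0$,*
$$\sum_{t=1}^T\frac{\sqrt{r_t}\,z_t^2}{\sqrt{Z_t}}\le2\sqrt{H_T}\,\|z_{1:T}\|_2.$$

*Proof.* Because $w_t$ is non-decreasing, we can write $1/w_t=\sum_{n=t}^T\epsilon_n$ with every $\epsilon_n\ge0$. The left-hand side then equals
$$\sum_{n=1}^T\epsilon_n\sum_{t\le n}\sqrt{r_t}\;\frac{Z_t-Z_{t-1}}{\sqrt{Z_t}}.$$
By (8) and $r_t\le r_n$, this is at most
$$2\sum_n\epsilon_n\sqrt{r_nZ_n}\le2\Big(\sum_n\epsilon_nr_n\Big)^{1/2}\Big(\sum_n\epsilon_nZ_n\Big)^{1/2}.$$
By (4), $\sum_n\epsilon_nr_n=\sum_t(r_t-r_{t-1})/w_t=H_T$. In the same way, $\sum_n\epsilon_nZ_n=\|z_{1:T}\|_2^2$. ∎

**Result 2.** *For every recency-weighted schedule and every $T\ge1$,*
$$\tfrac18\sqrt{H_T}\le B_T\le8\sqrt{H_T},$$
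*and the upper constant 8 cannot be reduced. Under (R1) and without momentum, i.e. with $\widehat m_t=g_t$,*
$$\sqrt{H_T}\le B_T\le2\sqrt{H_T},$$
*and neither constant can be improved.*

*Proof.* Under (R1) we have $s_T=\sum_t\sqrt{r_t}\,\widehat m_t^2/\sqrt{V_t}$. Without momentum, the upper bound is therefore Lemma 5, and the lower bound follows from (5).

With momentum, the lower bound is Lemma 1. For the upper bound we use Lemma 5 with $z_t=\widehat m_t$. Lemma 4 with $\omega_t=w_t$ gives $Z_t\le4V_t$, and with $\omega_t=1$ it gives $\|\widehat m_{1:T}\|_2\le2\|g_{1:T}\|_2$. So
$$s_T\le2\sum_t\frac{\sqrt{r_t}\,\widehat m_t^2}{\sqrt{Z_t}}\le4\sqrt{H_T}\,\|\widehat m_{1:T}\|_2\le8\sqrt{H_T}\,\|g_{1:T}\|_2.$$

For sharpness take $u_t=w_t=1$, so that $H_T=1$, and let $g_t=1/\sqrt t$. Then $\widehat m_t\sim2/\sqrt t$ and $t\,\widehat v_t\sim\log t$. Hence $s_T\sim8\sqrt{\log T}\sim8\|g_{1:T}\|_2$. Without momentum the same example gives the constant 2. Finally, without momentum and in the limit $\ell_t\to1$, we have $s_T=\sum_t|g_t|/\sqrt t$, and so $B_T^2=\sum_{t\le T}1/t=H_T$. ∎

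We can now say exactly which recency-weighted schedules rescue the conjecture.

**Result 3.** *For a recency-weighted schedule, $B_T$ stays bounded as $T\to\infty$ if and only if the weights $w_t$ are bounded. In that case $t\,\widehat v_t\asymp g_1^2+\dots+g_t^2$, as in AdaGrad.*

*Proof.* If $w_t\le\bar w$ for all $t$, then (4) gives $H_T\le r_T/w_1\le\bar w/w_1$. Also, $t\,\widehat v_t=V_t/r_t$ is within a factor $\bar w/w_1$ of $\|g_{1:t}\|_2^2$.

Conversely, if $B_T$ is bounded then $\sum_tc_t^2<\infty$ by Result 2. Because $t-\ell_t$ is non-decreasing, for $n\ge2$ we have
$$\sum_{t\ge n}c_t^2\ge\frac{n-\ell_n}{n-1}\ge1-\frac{r_n}{w_n},$$
so $r_n/w_n\to1$. By (4), the series $\sum_t(1-r_{t-1}/r_t)=\sum_tc_t^2\,w_t/r_t$ converges. Therefore $\prod_{t\ge2}r_{t-1}/r_t>0$, which means that $r_t$ is bounded. So $w_t$ is bounded too. ∎

## 4. Analysing Adam's schedules

The closest earlier results are upper bounds for particular schedules. For constant decay rates, Akrout and Tweed [3] treated Adam, while Reddi et al. [4] and Alacaoglu et al. [6] treated AMSGrad. With $\beta_1$ fixed and $\beta_2$ near 1, all three bounds have order $\sqrt{\log T/(1-\beta_2)}$. For time-varying rates, Reddi et al. [4, Theorem 5] avoided the logarithm by assuming, among other things, that the denominator dominates AdaGrad's. Result 3 shows that for recency-weighted schedules this assumption is necessary. Mukkamala and Hein [5] bounded $s_T$ by a multiple of $\sqrt{Tv_T}$, without momentum, for certain schedules with $\beta_{2,t}\ge1-1/t$.

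Our methods borrow from the theory of weighted Hardy inequalities. The product $PQ$ in (6) is modelled on Muckenhoupt's criterion [11]. Cutting time where a sum doubles is a standard discretization technique (see e.g. [12]), and the weight $\sigma+w_k/\sigma$ follows Hardy's proof of Carlson's inequality [13]. The additional difficulty in (1) is that the gradients also appear in the denominator, so that each burst suppresses later ones. Lemma 3 and the doubling scales deal with that interaction.

For standard Adam, $t-\ell_t=\sum_{k=1}^{t-1}(1-\beta_2^k)$ and $1-\beta_2^k\asymp\min\{1,\,k(1-\beta_2)\}$. So $c_t^2\asymp\min\{1/t,\,1-\beta_2\}$ for $t\ge2$, and Result 2 gives
$$B_T\asymp\sqrt{\log\big(2+(1-\beta_2)T\big)}\qquad(\beta_1\le\beta_2),$$
with absolute constants. This range contains the one in [3]. The true order falls as $\beta_2\to1$, whereas the earlier bounds diverge.

Since $H_T\le1+\log T$, we also have the explicit bound $B_T\le8\sqrt{1+\log T}$. At $(\beta_1,\beta_2)=(0.9,\,0.999)$, the factor in [3] is about $4.45\sqrt{1+52.9\log T}$. At these values the right-hand side of (2) exceeds 333, so standard Adam obeys (2) for all $T\le10^{750}$, though it fails eventually.

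Formula (3) also shows how little is gained by lengthening the memory.

| Second-moment schedule | Memory $\ell_t$ | $H_T$ |
|---|---|---|
| constant $\beta_2$ | $\sim1/(1-\beta_2)$ | $\sim\log T$ |
| Adafactor's [7] | $t^{0.8}$ | $\sim\log T$ |
| $w_t=t^{q-1}$, $q>1$ | $\sim t/q$ | $\sim(1-1/q)\log T$ |
| $w_t=1+\log t$ | $t-(1+o(1))\,t/\log t$ | $\sim\log\log T$ |
| $w_t=1$ | $t$ | $1$ |

Outside the recency-weighted class, Result 1 reveals other kinds of behaviour. Consider the rates
$$\beta_{1,t}=\frac{t}{t+p},\qquad\beta_{2,t}=\frac{t}{t+q},\qquad x_{i,t}=1-\beta_{i,t},\qquad p,q>0.\tag{13}$$
Ferbach et al. [8] have used rates of this type, with $p=q$, to train language models.

**Result 4.** *For the rates (13), with $\alpha_t=1/\sqrt t$ and with or without bias correction, and for $T\ge2$,*
$$B_T\asymp\begin{cases}1&\text{if }q<4p-1\text{ and }q\le1,\\ \sqrt{\log T}&\text{if }q<4p-1\text{ and }q>1,\\ \log T&\text{if }q=4p-1\text{ and }q\ne1,\\ (\log T)^2&\text{if }p=\tfrac12\text{ and }q=1,\\ T^{(q+1-4p)/2}&\text{if }q>4p-1,\end{cases}$$
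*with constants depending only on $p$ and $q$.*

The proof is in the Appendix. Bock's hypothesis $\beta_{1,t}^2/\sqrt{\beta_{2,t}}<1$ holds at every step whenever $q\le4p$. So in the strip $4p-1<q\le4p$, that hypothesis holds and yet no power of $\log T$ repairs the conjecture.

It is natural to ask whether a different proof could avoid $s_T$ and keep the intended regret bound. That bound [2, Theorem 4.4] has the form
$$C\big(1+\sqrt{T\,\widehat v_T}+\|g_{1:T}\|_2\big),\tag{14}$$
where $C$ depends on the hyperparameters and on bounds for the gradients and iterates. Reddi et al. [4] refuted it with examples in which $t\,\widehat v_t$ sometimes decreases. Our first family shows that it fails even when $t\,\widehat v_t$ is constant.

**Result 5.** *Assume (R1), and let the first moment follow Kingma and Ba's rule: $\beta_{1,t}=\beta_1\lambda^{t-1}$, $x_{1,t}=1-\beta_{1,t}$ and $b_{1,t}=1-\beta_1^t$, with $\beta_1\in(0,1)$ and $\lambda\in(0,1]$. Let $\theta_0=\eta$. There are linear losses for which $|g_t|\le1$, $|\theta_t|\le\eta/(1-\beta_1)^2$ and $t\,\widehat v_t=1$ for all $t$, and for which the regret against the point $0$ satisfies, for all $T$,*
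$$R_T\triangleq\sum_{t=1}^T\big(f_t(\theta_{t-1})-f_t(0)\big)\ge\frac{\eta(1-\beta_1)}{18}\sqrt{H_T}\,\|g_{1:T}\|_2.$$

*Proof.* Let $f_t(\theta)=g_t\theta$, where $g_t=c_t$ if $\theta_{t-1}\ge0$ and $g_t=-c_t$ otherwise. Then $|m_t|\le1$, and $\theta_t=\theta_{t-1}-\eta\,\widehat m_t$ by (5).

To bound the iterates, suppose $\theta_t>0$, and let $n$ be the smallest index such that $\theta_n,\dots,\theta_t$ are all positive. If $n=0$ then $m_1,\dots,m_t\ge0$, so $\theta_t\le\eta$. Otherwise $\theta_{n-1}\le0$ and $g_{n+1},\dots,g_t\ge0$. Then $\widehat m_k\ge-\beta_1^{k-n}/(1-\beta_1)$ for $n\le k\le t$, and summing gives $\theta_t\le\eta/(1-\beta_1)^2$. Negative iterates are handled symmetrically.

The regret is $R_T=\sum_t\rho_t$, where $\rho_t=c_t|\theta_{t-1}|$ and $\rho_1=\eta$. By line 2 of Algorithm 1,
$$\eta(1-\beta_1)\,c_{t+1}\le\eta\big(|m_{t+1}|+|m_t|\big)\le|\theta_{t-1}|+2|\theta_t|+|\theta_{t+1}|.$$
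For $t\ge2$ we have $c_t\le2c_{t+1}$, because $t-\ell_t$ is non-decreasing. Multiplying by $c_t$ therefore gives
$$\tfrac12\eta(1-\beta_1)\,c_t^2\le\rho_t+4\rho_{t+1}+4\rho_{t+2}.$$
We sum over $2\le t\le T-2$. The omitted terms of $H_T$ total at most 2, so
$$\tfrac12\eta(1-\beta_1)(H_T-2)\le9(R_T-\eta).$$
Hence $R_T\ge\eta(1-\beta_1)H_T/18$, which is the claim because $\|g_{1:T}\|_2=\sqrt{H_T}$. ∎

With constant $\beta_2$, this regret grows at least like $\log T$, while (14) grows only like $\sqrt{\log T}$.

One way around these lower bounds is to use a second moment that is not a weighted sum. AMSGrad [4] uses $\bar v_t=\max_{k\le t}v_k$, and we take it with constant rates and no bias correction. Reddi et al. remarked that averaging the $v_k$ would give an optimizer resembling AdaGrad, and the maximum dominates that average:
$$t\,\bar v_t\ge\sum_{k\le t}v_k\ge(1-\beta_2)\|g_{1:t}\|_2^2.$$
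Also $m_t^2\le(1-\beta_1)\sum_{k\le t}\beta_1^{t-k}g_k^2$, and $t\,\bar v_t$ is non-decreasing. So by (8),
$$\sum_{t=1}^T\frac{m_t^2}{\sqrt{t\,\bar v_t}}\le\sum_{k=1}^T\frac{g_k^2}{\sqrt{k\,\bar v_k}}\le\frac{2}{\sqrt{1-\beta_2}}\,\|g_{1:T}\|_2.$$
Thus AMSGrad needs no logarithm. This sum is the only source of the logarithm in the regret bound of Alacaoglu et al. [6, Theorem 1], who asked whether it could be removed.

## 5. Conclusion

For every schedule, the factor that must replace Kingma and Ba's constant is $A_T$, up to absolute constants. For recency-weighted schedules it is $\sqrt{H_T}$, which is bounded only when the second moment keeps all past gradients at comparable weight.

## Appendix

*Proof of Lemma 4.* We follow Riesz's argument [14]. Let $g_t^*$ be the largest $\omega$-weighted mean of $|g_k|$ over an interval $[i,t]$. Write $u_k=\omega_k\sum_{i\le k}\epsilon_i$ with $\epsilon_i\ge0$. Then
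$$|M_t|\le\sum_{i\le t}\epsilon_i\sum_{k=i}^t\omega_k|g_k|\le g_t^*\,U_t,$$
so $|\widehat m_t|\le g_t^*$.

Fix $\xi>0$ and let $\Omega=\{t\le n:g_t^*>\xi\}$. Take the last $t\in\Omega$ and the shortest interval $[i,t]$ whose mean exceeds $\xi$. For $i\le t'<t$, the mean over $[t'+1,t]$ is at most $\xi$, so the mean over $[i,t']$ exceeds $\xi$. Hence $[i,t]\subseteq\Omega$. Repeating this to the left of $i$, we partition $\Omega$ into intervals whose means exceed $\xi$. Therefore
$$\xi\sum_{t\in\Omega}\omega_t\le\sum_{t\in\Omega}\omega_t|g_t|.$$
Integrating over $\xi$ gives $\tfrac12\sum_{t\le n}\omega_t(g_t^*)^2\le\sum_{t\le n}\omega_t|g_t|\,g_t^*$, and the Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Result 4.* Put $\nu=(q-1)/2$ and $\delta=(q+1-4p)/2$. We have $\prod_{k\le t}(1+p/k)\asymp t^p$, and likewise for $q$. The bias corrections $1-\beta_{i,1}\cdots\beta_{i,t}$ lie between positive constants. Hence
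$$u_t\asymp t^{p-1},\qquad w_t\asymp t^{2\nu},\qquad a_t\asymp t^{\delta-1}.$$
The supremum defining $B_T$ may be taken over non-negative gradients, so replacing these sequences by exact powers changes $B_T$ only by a bounded factor. Then (6) becomes
$$P=\sum_{k=i}^nk^{-\delta-1}\,\phi(k^\nu/\sigma),\qquad Q=\sum_{t=n}^\tau t^{\delta-1},$$
where $\phi(z)=1/(z+1/z)\le\min\{z,\,1/z\}$.

By Result 1 it is enough to estimate $A_T$. We write blocks as $(i,n,\tau;\sigma)$, and $C$ for constants depending on $p$ and $q$. The block $(1,1,1;1)$ gives $A_T\ge1/2$, so the lower bounds need checking only for large $T$.

(i) *Suppose $\delta>0$.* Every $P_j\le C$ and the tails are disjoint, so $\sum_jL_j\le CT^\delta$. The block $(1,1,T;1)$ attains this order.

(ii) *Suppose $\delta=0$.* Now $\sum_jQ_j\le1+\log T$. If $\nu\ne0$, grouping the times $k$ into dyadic ranges bounds $P_j$ by two geometric series, so $P_j\le C$. Then $\sum_jL_j\le C\log T$, and the block $(1,1,T;1)$ attains this order. If $\nu=0$, then $P_j\le C\log T$, so $\sum_jL_j\le C(\log T)^2$. The block $(1,\lceil\sqrt T\rceil,T;1)$ attains this order.

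(iii) *Suppose $\delta<0$.* Here $Q_j\le Cn_j^\delta$ and $P_j\le Cn_j^{-\delta}$, so $L_j\le C$. For $k$ in the $j$th burst, put $z_k=k^\nu/\sigma_j$. Since $(k/n_j)^{-\delta}\le1$ on that burst,
$$\sum_jL_j^2\le C\sum_jL_j\le C\sum_{k\text{ in a burst}}\frac{\phi(z_k)}{k}.\tag{15}$$

If $\nu>0$, then (15) is at most $C\log T$. For the lower bound, choose an integer $K\ge4$ with $K^\nu\ge2$. The blocks $(K^j,2K^j,3K^j;K^{j\nu})$ that fit in $[1,T]$ form a chain of length $\asymp\log T$, and each has value $\asymp1$.

If $\nu=0$, then $L_j\le C\phi(\sigma_j)$. These terms have a bounded sum because the scales at least double.

If $\nu<0$, then $z_{k'}\le z_k\,(k/k')^{|\nu|}$ for any burst times $k<k'$. Let $k_0$ be the last burst time with $z_k>1$, and $k_1$ the first with $z_k\le1$. The last sum in (15) is at most
$$\sum_{k\le k_0}\frac{(k/k_0)^{|\nu|}}{k}+\sum_{k\ge k_1}\frac{(k_1/k)^{|\nu|}}{k}\le C,$$
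where a sum is omitted if its endpoint does not exist. ∎
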